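# Minimax Regret of Safe Linear Bandits with Local Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In safety-critical tasks, different unknown constraints may govern different parts of the action space, and each may be observable only in its own part. For stochastic linear bandits in dimension $d$ with $M$ such affine constraints and safety gap $\Delta$, Varma, Lale and Anandkumar proved a regret bound of $\tilde{\mathcal O}(d\sqrt{MT}/\Delta)$ with no safety violations. Under the same assumptions, we give a safe algorithm whose regret, apart from a start-up term, is

$$\tilde{\mathcal O}\Big(\big(d\sqrt T+d^{3/4}b^{1/4}\sqrt{MT}\big)/\Delta\Big).$$

Here $b$ is a geometric parameter of the feedback sets. It is at most $d$ for every set and equals $1$ for ellipsoids. Up to logarithmic factors, the new bound is never larger than the earlier one, and for long horizons it is smaller by the factor $\min\{\sqrt M,(d/b)^{1/4}\}$. The algorithm estimates the best safe reward in each feedback set much more accurately than it locates the action attaining it. We also prove a lower bound that matches this rate, up to logarithmic factors, jointly in $d,b,M,T$ and $\Delta$.

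## 1. Introduction

In a stochastic linear bandit (SLB), an agent repeatedly picks an action in $\mathbb R^d$ and receives a noisy reward whose mean is an unknown linear function of that action. Its regret is the reward lost relative to the best action. Without constraints, the minimax regret over $T$ rounds is $d\sqrt T$ up to logarithmic factors (Rusmevichientong & Tsitsiklis, 2010; Abbasi-Yadkori et al., 2011).

**Safe Decision-Making:** In safe SLB, every action must also satisfy an unknown constraint (Amani et al., 2019). The agent starts from an action known to be safe with gap $\Delta$. If the constraint is observed in every round, optimistic algorithms have regret $\tilde{\mathcal O}(d\sqrt T/\Delta)$ (Hutchinson et al., 2024; Pacchiano et al., 2025). Thompson Sampling has regret $\tilde{\mathcal O}(d^{3/2}\sqrt T/\Delta)$ (Moradipari et al., 2021; Gangrade & Saligrama, 2025).

**Prior Work on Local Feedback:** Varma et al. (2023) introduced the model studied here, in which each of $M$ constraints applies, and is observed, only on its own feedback set. Their main result, Theorem 3.4, bounds the regret of Safe-LinUCB by $\tilde{\mathcal O}(d\sqrt{MT}/\Delta)$. To our knowledge this is the best bound available for the model. It is what one pays to solve $M$ separate linear bandits of $T/M$ rounds each.

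**Prior Work on Value Estimation:** Estimating an optimal value can take fewer samples than finding an optimal decision (Kong et al., 2020). Closest to our method, Maiti et al. (2026) estimate the Euclidean norm of a reward vector to accuracy $\epsilon$ with $\tilde{\mathcal O}(d/\epsilon^2)$ samples, by repeatedly measuring random directions. They use this to screen a union of balls in best-arm identification. A recent preprint (arXiv:2612.11476) studies value estimation on cubes, products of balls and $\ell_q$ balls, and shows that on the cube it is nearly as hard as identification.

We take the screening idea and the random-direction measurements from Maiti et al. The results just cited count samples, whereas our measurements must be safe and each is charged its regret.

**Modeling Case Study - Risk Segments:** Consider the loan example of Varma et al. (2023), with applicants' features lying in an ellipsoid. Two known features, credit amount and age, assign an applicant to one of $M$ segments. The risk within a segment depends on all $d$ features. These feedback sets have $b\le3$. Our bound shows that for long horizons, up to $\sqrt d$ segments can be handled at the regret rate of a single constraint.

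**Our contributions**

1. We define the block number $b\in[d]$ of a feedback set. We show that the set of attainable reward-constraint pairs can be estimated to accuracy $\epsilon$ from $\tilde{\mathcal O}(bd/(\Delta\epsilon)^2)$ samples, without convexity (Lemma 3.1).

2. We propose Safe-LinVE (value elimination). With high probability it never violates safety and has regret $\tilde{\mathcal O}\big((d\sqrt T+d^{3/4}b^{1/4}\sqrt{MT})/\Delta+Md^2/\Delta^2\big)$ (Theorem 3.5). The full bound charges each set according to its own gap and block number.

3. We prove a matching lower bound for every $b\in[d]$ (Theorem 4.1). It holds once $T$ is large enough to absorb the start-up term and $d$ exceeds a power of $\log M$. Thus $d^{3/4}$ is the correct power for Euclidean balls. The case $b=d$ shows that any polynomial improvement of $d\sqrt{MT}/\Delta$ must use the geometry of the feedback sets.

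Table 1 compares the rates. Our results are statistical, and we make no claim about running time.

*Table 1.* Regret of safe SLB algorithms for large $T$, omitting logarithms and the common factor $1/\Delta$.

| Work | Safety Feedback | Regret | Method |
|---|---|---|---|
| Moradipari et al. (2021) | Global | $d^{3/2}\sqrt T$ | TS |
| Hutchinson et al. (2024); Pacchiano et al. (2025) | Global | $d\sqrt T$ | UCB |
| Varma et al. (2023) | Local, $M$ sets | $d\sqrt{MT}$ | UCB |
| **This work** | **Local, $M$ sets** | $d\sqrt T+d^{3/4}b^{1/4}\sqrt{MT}$ (tight) | **Value elimination** |
| **This work** | **Local, $M$ ellipsoids** | $d\sqrt T+d^{3/4}\sqrt{MT}$ (tight) | **Value elimination** |

## 2. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{dist}_H$ for the Hausdorff distance. The symbol $\tilde{\mathcal O}$ hides universal constants and powers of logarithms of the problem parameters.

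**Reward Model.** In round $t\in[T]$ the agent picks $x_t\in D_0\subset\mathbb R^d$ and sees $r_t=\mu^\top x_t+\eta^r_t$, with $\mu$ unknown. We write $r(x)=\mu^\top x$.

**Safety Constraints.** The agent knows compact feedback sets $\Gamma_1,\dots,\Gamma_M\subseteq D_0$ and a threshold $\tau$. When $x_t\in\Gamma_i$, it also sees $\tilde y^i_t=\gamma_i^\top x_t+c_i+\eta^i_t$, with $\gamma_i,c_i$ unknown. As in equation (2) of Varma et al. (2023), the safe set is

$$D_0^{\rm safe}=\bigcup_{i\in[M]}\{x\in\Gamma_i:\gamma_i^\top x+c_i\le\tau\}.$$

**Regret.** Let $x^*$ maximize $r$ over $D_0^{\rm safe}$, and let $i^*$ index a set of this union that contains $x^*$. With $V^*=r(x^*)$, the regret is $R_T=\sum_{t\le T}(V^*-r(x_t))$. Let $\mathcal F_{t-1}$ contain the history and the agent's random choices up to the selection of $x_t$. The next three assumptions, and Assumption 3.4 below, are taken from Varma et al. (2023).

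**Assumption 2.1** (Subgaussian Noise). Given $\mathcal F_{t-1}$, each of $\eta^r_t$ and $\eta^i_t$ is centered and $R$-sub-Gaussian.

**Assumption 2.2** (Boundedness). We have $|r(x)|\le1$ on $D_0$. For each $i$, $\|\gamma_i\|\le S$ and $\|x-x^s_i\|\le L$ on $\Gamma_i$.

**Assumption 2.3** (Known safe actions). For each $i$, the agent is given $x^s_i\in\Gamma_i$ and the value $\tau^s_i=\gamma_i^\top x^s_i+c_i$. The gap $\Delta_i=\tau-\tau^s_i$ is positive.

Define

$$g_i(x)=\frac{\gamma_i^\top(x-x_i^s)}{\Delta_i},\qquad F_i(x)=(r(x),g_i(x)),\qquad\kappa_i^2=1+R^2+\frac{S^2L^2+R^2}{\Delta_i^2}.$$

Constraint $i$ then reads $g_i(x)\le1$, and $\|F_i\|\le\kappa_i$ on $\Gamma_i$. When $x_t\in\Gamma_i$, the observed vector $Y_t=(r_t,(\tilde y^i_t-\tau^s_i)/\Delta_i)$ satisfies

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=F_i(x_t),\qquad\mathbb E[\|Y_t\|^2\mid\mathcal F_{t-1}]\le\kappa_i^2.\tag{1}$$

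**Definition 2.4** (Block number). A *block structure* for $B\subset\mathbb R^d$ is an invertible affine change of coordinates $x\mapsto(x^{(1)},\dots,x^{(b)})\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_b}$ in which $B$ is invariant under $SO(d_1)\times\dots\times SO(d_b)$. The *block number* $b(B)$ is the least possible $b$. We write $b_i=b(\Gamma_i)$.

Since $SO(1)$ is trivial, every set has the *trivial structure* with $d$ one-dimensional blocks. So $b(B)\le d$ always, and the definition imposes no assumption. Ellipsoids have block number $1$.

**Lemma 2.5.** *(a) For affine functions $\ell_1,\dots,\ell_k$ and any $U\subseteq\mathbb R^k$, the set $\{x\in B:(\ell_1(x),\dots,\ell_k(x))\in U\}$ has block number at most $(k+1)b(B)$.*

*(b) If an ellipsoid is the union of $M$ convex bodies with disjoint interiors, then each has block number at most $M$.*

The proof is in Appendix C.

## 3. Safe-LinVE

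To discard a feedback set, the agent only needs its best safe reward. Suppose that it wants this value to accuracy $\epsilon$, and ignore logarithms and $\kappa_i$. Narrowing the set to actions within $\rho$ of its best costs regret $d^2/\rho$. Estimating the value then takes $b_id/\epsilon^2$ rounds, each with regret about $\rho$. The two costs balance at $\rho=\epsilon\sqrt{d/b_i}$, where both equal $d^{3/2}\sqrt{b_i}/\epsilon$. Finding an $\epsilon$-optimal action would instead cost $d^2/\epsilon$.

Algorithm 1 implements this balance through range estimation, safe localization, and evaluation. Given a confidence level $\delta\in(0,1)$, it uses $\delta'=\delta/(2T)$.

**Range Estimation.** The best safe reward in a set $B$ depends only on the planar set $F_i(B)$. This set can be cheaper to estimate than the map $F_i$.

**Lemma 3.1** (Range estimation). *Let $B\subseteq\Gamma_i$ be nonempty and compact, with a given structure of $b$ blocks, and let $\xi\in(0,1]$. There is a procedure $\mathsf{Survey}(B,\xi)$ that plays only in $B$, uses at least $\xi^{-2}$ and at most*

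$$\mathcal O\big(\kappa_i^2\,bd\,\xi^{-2}\log^2(\kappa_id/(\xi\delta'))\big)$$

*rounds, and returns an affine map $\hat F:\mathbb R^d\to\mathbb R^2$. Given the past, with probability at least $1-\delta'$:*

*(a) $\mathrm{dist}_H(\hat F(B),F_i(B))\le\xi$;*

*(b) if the structure is trivial, then $\|\hat F(x)-F_i(x)\|\le\xi$ for all $x\in B$.*

Appendix A.1 contains the procedure and the proof. For each large block, the procedure estimates only the ellipse onto which $F_i$ maps that block's unit ball.

**Safe Localization.** Let $K_i$ be the compact set of points $x$ whose segment to $x^s_i$ lies in $\Gamma_i$. Define

$$V_i=\max\{r(x):x\in K_i,\ g_i(x)\le1\},\qquad\Phi_\rho(x)=\frac{x+\rho x^s_i}{1+\rho},$$

and fix a maximizer $x_i^\circ$. A compact set $A\subseteq K_i$ is *$\rho$-localized* if it contains $x_i^\circ$ and

$$g_i(x)\le1+\rho\quad\text{and}\quad r(x)\ge V_i-4\rho\qquad\text{for all }x\in A.$$

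The agent keeps a pair $(A_i,\rho_i)$, initially $(K_i,\kappa_i)$. Writing $\rho=\rho_i$, the routine $\mathsf{Refine}(i)$ does the following.

1. Run $\mathsf{Survey}\big(\Phi_\rho(A_i),\rho/(4+4\rho)\big)$ with the trivial structure, and put $(\tilde r,\tilde g)=(1+\rho)\hat F\circ\Phi_\rho$.
2. Set $A'=\{x\in A_i:\tilde g(x)\le1+\rho/4\}$.
3. Update $A_i\leftarrow\{x\in A':\tilde r(x)\ge\max_{A'}\tilde r-3\rho/2\}$ and $\rho_i\leftarrow\rho/2$.

This combines phased elimination (Lattimore & Szepesvári, 2020) with scaling toward the safe action, as Hutchinson et al. (2024) do. Our version cuts $A_i$ by only two halfspaces per call, so its block number stays small.

**Lemma 3.2** (Safety and localization). *The set $K_i$ is $\kappa_i$-localized. If $A_i$ is $\rho_i$-localized, then every action in $\Phi_{\rho_i}(A_i)$ lies in $\Gamma_i$, is safe, and has mean reward at least $V_i-6\rho_i$. In that case, with conditional probability at least $1-\delta'$, the updated set is localized at the updated level after $\mathsf{Refine}(i)$.*

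**Evaluation.** The routine $\mathsf{Evaluate}(i,\epsilon)$ is called only when $\rho=\rho_i\le1$. It uses $\xi=\epsilon/15$.

1. Run $\mathsf{Survey}(\Phi_\rho(A_i),\xi)$ with a structure having the fewest blocks.
2. Play $x^s_i$ for $\lceil2\kappa_i^2\rho^2\xi^{-2}\log(2/\delta')\rceil$ rounds, and let $\hat r_s$ be the average reward.
3. Put $Z=(1+\rho)\hat F(\Phi_\rho(A_i))-\rho(\hat r_s,0)$ and return $\hat V_i=\max\{z_1:z\in Z,\ z_2\le1+\epsilon/5\}$.

**Lemma 3.3** (Evaluation). *After $k$ calls of $\mathsf{Refine}(i)$, the set $\Phi_{\rho_i}(A_i)$ has block number at most $(2k+2)b_i$. If $A_i$ is $\rho_i$-localized and $\rho_i\le1$, then $|\hat V_i-V_i|\le\epsilon$ with conditional probability at least $1-2\delta'$.*

Lemmas 3.2 and 3.3 are proved in Appendices A.2 and A.3. The outer loop of the algorithm is successive elimination (Even-Dar et al., 2006) over the feedback sets.

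**Algorithm 1** Safe-LinVE (halted after round $T$)

1. **Input:** $\Gamma_i,x^s_i,\tau^s_i,\tau,L,S,R,T,\delta$.
2. Set $H=d^{3/2}\sum_i\kappa_i^2\sqrt{b_i}$, $\epsilon_*=\sqrt{H/T}$, $I=[M]$, and $(A_i,\rho_i)=(K_i,\kappa_i)$.
3. **For** stages $\epsilon=\frac12,\frac14,\dots$, as long as $\epsilon\ge\epsilon_*$:
   - For each $i\in I$, call $\mathsf{Refine}(i)$ while $\rho_i>\min\{1,\epsilon\sqrt{d/b_i}\}$. Then set $\hat V_i=\mathsf{Evaluate}(i,\epsilon)$.
   - Update $I\leftarrow\{i\in I:\hat V_i\ge\max_{j\in I}\hat V_j-2\epsilon\}$.
4. Choose $j\in I$ with the smallest $\kappa_j$ and call $\mathsf{Refine}(j)$ repeatedly.

If a maximum over an empty set arises, the agent plays $x_1^s$ from then on. This happens only if an estimate has failed.

### 3.1. Theoretical guarantees for Safe-LinVE

**Assumption 3.4** (Star convex optimal constraint set). The segment from $x^s_{i^*}$ to $x^*$ lies in $\Gamma_{i^*}$.

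It follows that $V_{i^*}=V^*=\max_iV_i$.

**Theorem 3.5** (Regret Bound). *Under Assumptions 2.1–2.3 and 3.4, with probability at least $1-\delta$, every action of Safe-LinVE is safe and*

$$R_T=\tilde{\mathcal O}\Bigg(\kappa_{i^*}d\sqrt T+d^{3/4}\sqrt{T\sum_{i=1}^M\kappa_i^2\sqrt{b_i}}+d^2\sum_{i=1}^M\kappa_i^2\Bigg).$$

The proof is in Appendix A.4. The first term pays for optimizing in one feedback set, and the second for choosing that set. The third pays for the initial expansion away from the safe actions.

**Corollary 3.6.** *Treat $R,S,L$ as constants. Suppose that $b_i\le b\le d$ and $\Delta_i\ge\Delta$ for all $i$, where $\Delta\in(0,1]$. On the event of Theorem 3.5, $R_T=\tilde{\mathcal O}(d\sqrt{MT}/\Delta)$ for every $T$. If $T\ge Md^{5/2}b^{-1/2}\Delta^{-2}$, then*

$$R_T=\tilde{\mathcal O}\left(\frac{d\sqrt T+d^{3/4}b^{1/4}\sqrt{MT}}{\Delta}\right).$$

*Proof.* We have $\kappa_i=\mathcal O(1/\Delta)$. The first claim follows from $b\le d$, $R_T\le2T$, and $\min\{T,Md^2/\Delta^2\}\le d\sqrt{MT}/\Delta$. The condition in the second is equivalent to $Md^2/\Delta^2\le d^{3/4}b^{1/4}\sqrt{MT}/\Delta$. ∎

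The first claim recovers the rate of Varma et al. (2023). By the second, the single-constraint rate $d\sqrt T/\Delta$ persists up to $M=\sqrt{d/b}$. By Lemma 2.5(b), it persists for every convex partition of an ellipsoid into at most $d^{1/3}$ cells.

## 4. Lower Bound

**Theorem 4.1** (Lower Bound). *There is a universal constant $C_0$ such that the following holds with $\Lambda=C_0\log(2dM)$. Let $d\ge\Lambda^8$, $b\in[d]$, $\Delta\in(0,1]$ and $T\ge100Md^{5/2}b^{-1/2}\Delta^{-2}$. For every algorithm there is an instance on which, with probability at least $1/4$, the algorithm either plays an unsafe action or has*

$$R_T\ge\frac{d\sqrt T+d^{3/4}b^{1/4}\sqrt{MT}}{300\,\Lambda^7\,\Delta}.$$

*The instance satisfies Assumptions 2.1–2.3 and 3.4 with $R=1$, $S=3$, $L=10$ and $\Delta_i=\Delta$. Its feedback sets are disjoint and convex, with $b_i\le b$. For $b=1$ they are unit Euclidean balls. The bound holds even if $\mu$ is known.*

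The proof, in Appendix B, hides one slightly better set among $M$ translates of a common set. Each block of a constraint vector is Gaussian with a random scale. The scale distributions of the better set and of the others have matching moments, a device from functional estimation (Lepski et al., 1999; Cai & Low, 2011).

We show that under any adaptive sampling rule, the probability of an event is a bounded analytic function of the scale. Moment matching then hides the better set for its first $n$ plays, for a suitable $n$. During these plays the agent also cannot find a good action in the set. Each play therefore costs about $\sqrt{d/b}$ times the difference in value that the agent is trying to detect.

# Appendix

Appendix A analyzes Safe-LinVE, and Appendix B proves the lower bound. Appendix C collects the geometric and probabilistic facts used in both.

## A. Proofs of Section 3 - Safe-LinVE

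We drop the index $i$ in A.1–A.3.

### A.1. Proof of Lemma 3.1

**Coordinates.** Split each two-dimensional block into two one-dimensional blocks, leaving at most $2b$ blocks. Let $\bar x$ collect the one-dimensional blocks. Let $J$ index the remaining blocks that do not vanish identically on $B$, so $d_j\ge3$ for $j\in J$.

Let $\psi(x)\in\mathbb R^q$ be the coordinates of $(1,\bar x)$ in a basis of $\mathrm{span}\{(1,\bar x):x\in B\}$, extended to an affine function of $x$. On $B$ we can write

$$F(x)=\Theta\psi(x)+\sum_{j\in J}\Theta_jx^{(j)},\qquad\Theta\in\mathbb R^{2\times q},\quad\Theta_j\in\mathbb R^{2\times d_j}.$$

Note that $q+|J|\le2b+1$ and $q+\sum_{j\in J}d_j\le d+1$.

**Design.** We adapt the argument of Kiefer & Wolfowitz (1960). Choose a law $\pi$ of $X\in B$ that maximizes

$$\log\det\mathbb E_\pi[\psi(X)\psi(X)^\top]+\sum_{j\in J}\log\mathbb E_\pi\|X^{(j)}\|^2.$$

These moments range over the convex hull of a compact set, so a finitely supported maximizer exists. Its value is finite by the choice of $\psi$ and $J$.

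Change the basis for $\psi$ and rescale each block so that $\mathbb E_\pi[\psi\psi^\top]=I_q$ and $\mathbb E_\pi\|X^{(j)}\|^2=1$. The derivative of the objective toward any point mass is nonpositive, which gives

$$\|\psi(x)\|^2+\sum_{j\in J}\|x^{(j)}\|^2\le q+|J|\le2b+1\qquad(x\in B).\tag{2}$$

Also $\|\Theta_j\|_{\rm op}\le\kappa$. To see this, take $x\in B$ with $\|x^{(j)}\|\ge1$ and any unit vector $u$. Replace $x^{(j)}$ by $\pm\|x^{(j)}\|u$ and subtract the two values of $F$.

**Sampling.** Let $n$ be the least power of two with $n\ge625\kappa^2(d+1)(2b+1)/\xi^2$. Let $\mathcal D=\{1,2,4,\dots,n\}$. Let $\Omega$ be an $n^{-1/2}$-net of the unit circle with $|\Omega|\le7\sqrt n$. Let $\ell$ be the least odd integer with

$$\ell\ge8\log\big((2d+2+d|\Omega||\mathcal D|)/\delta'\big).$$

For each $N\in\mathcal D$, perform $\ell$ repetitions, each made of $n/N$ batches of $2N$ rounds.

- At the start of a batch, draw independent uniform unit vectors $u_j\in\mathbb R^{d_j}$ for $j\in J$.
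- In each round, draw $X\sim\pi$ and independent uniform signs $s_j$. Play $X$ with each $X^{(j)}$, $j\in J$, replaced by $s_j\|X^{(j)}\|u_j$, and observe $Y$.

The played point is in $B$ by invariance. The total number of rounds is $2n\ell|\mathcal D|$, which satisfies the stated bounds.

**Estimating $\Theta$.** Condition on earlier rounds and on the $u_j$. By (1), $Y\psi(X)^\top$ has mean $\Theta$, and each entry has second moment at most $\kappa^2$. Average it over a repetition with $N=1$. By Chebyshev's inequality, each entry has error at most $2\kappa/\sqrt n$ with conditional probability at least $3/4$. Let $\hat\Theta$ be the entrywise median over these $\ell$ repetitions.

**Estimating the ellipses.** Fix $j\in J$, $\omega\in\Omega$ and $N\in\mathcal D$, and put $a=\|\Theta_j^\top\omega\|$. Under the same conditioning, $s_j\|X^{(j)}\|\,\omega^\top Y$ has mean $z=\omega^\top\Theta_ju_j$ and second moment at most $\kappa^2$.

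Let $U$ and $U'$ be its averages over the two halves of a batch. Given the $u_j$ and all preceding rounds, each has mean $z$ and second moment at most $z^2+\kappa^2/N$. Since $u_j$ is uniform, $\mathbb Ez^2=a^2/d_j$ and $\mathbb Ez^4\le3a^4/d_j^2$. Hence, given the history before the batch,

$$\mathbb E[d_jUU']=a^2,\qquad\mathbb E[(d_jUU')^2]\le d_j^2\,\mathbb E\big[(z^2+\kappa^2/N)^2\big]\le3\big(a^2+\kappa^2d_j/N\big)^2.$$

Average $d_jUU'$ over the $n/N$ batches of a repetition. By Chebyshev's inequality, with conditional probability at least $3/4$ this average $Q$ satisfies

$$\big|Q-\|\Theta_j^\top\omega\|^2\big|\le4\big(\|\Theta_j^\top\omega\|^2+\kappa^2d_j/N\big)\sqrt{N/n}.\tag{3}$$

Let $Q_{j,\omega,N}$ be the median over repetitions. Let $\hat\Theta_j$ be any matrix of operator norm at most $\kappa$ that satisfies (3) in place of $\Theta_j$, with $Q=Q_{j,\omega,N}$, for all $\omega$ and $N$. If there is none, take $\hat\Theta_j=0$. The procedure returns

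$$\hat F(x)=\hat\Theta\psi(x)+\sum_{j\in J}\hat\Theta_jx^{(j)}.$$

**Accuracy.** By Lemma C.2(a) and a union bound, all medians satisfy their error bounds with probability at least $1-\delta'$. Work on this event. Then $\|\hat\Theta-\Theta\|_{\rm op}\le2\kappa\sqrt{2q/n}$. Moreover, $\Theta_j$ is an admissible choice, so both $\Theta_j$ and $\hat\Theta_j$ satisfy (3).

Fix $\omega\in\Omega$. Let $a_+\ge a_-$ be the numbers $\|\Theta_j^\top\omega\|$ and $\|\hat\Theta_j^\top\omega\|$ in decreasing order. We claim that $a_+-a_-\le23\kappa\sqrt{d_j/n}$.

This is clear if $a_+\le\kappa\sqrt{d_j/n}$. Otherwise $N_*=\kappa^2d_j/a_+^2$ lies in $[1,n]$, and we can pick $N\in\mathcal D\cap[N_*,2N_*)$. Applying (3) to both matrices gives

$$a_+(a_+-a_-)\le a_+^2-a_-^2\le16a_+^2\sqrt{2N_*/n}=16\sqrt2\,a_+\kappa\sqrt{d_j/n},$$

which proves the claim. Both norms are $\kappa$-Lipschitz in $\omega$, so

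$$\sup_{\|\omega\|=1}\big|\|\Theta_j^\top\omega\|-\|\hat\Theta_j^\top\omega\|\big|\le25\kappa\sqrt{d_j/n}.\tag{4}$$

Since $d_j\ge3$, each of $\Theta_j$ and $\hat\Theta_j$ has a nontrivial kernel. Each therefore maps the unit sphere onto the same set as the unit ball. These images are compact convex sets whose support functions are compared in (4). Their Hausdorff distance is thus at most $25\kappa\sqrt{d_j/n}$.

Let $O$ be the orbit of $x\in B$ under rotations of the blocks in $J$. Its image $F(O)$ is the Minkowski sum of $\Theta\psi(x)$ and these ellipses scaled by $\|x^{(j)}\|$, and likewise for $\hat F$. By Cauchy–Schwarz and (2),

$$\mathrm{dist}_H(\hat F(O),F(O))\le\frac{25\kappa}{\sqrt n}\Big(\sqrt q\,\|\psi(x)\|+\sum_{j\in J}\sqrt{d_j}\,\|x^{(j)}\|\Big)\le25\kappa\sqrt{\frac{(d+1)(2b+1)}n}\le\xi.$$

The set $B$ is a union of orbits, which gives (a). For the trivial structure the orbits are single points, which gives (b). ∎

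### A.2. Proof of Lemma 3.2

Since $F$ is affine and $g(x^s)=0$,

$$F(x)=(1+\rho)F(\Phi_\rho x)-\rho\,(r(x^s),0).\tag{5}$$

Let $\rho\ge0$, and let $x\in K$ satisfy $g(x)\le1+\rho$. Then $\Phi_\rho x\in K$ and $g(\Phi_\rho x)\le1$, so $\Phi_\rho x$ is safe. By (5) and $|r|\le1$,

$$r(x)\le r(\Phi_\rho x)+2\rho\le V+2\rho.\tag{6}$$

For a $\rho$-localized set $A$, this proves that $\Phi_\rho(A)$ is safe with rewards at least $V-6\rho$. The set $K$ is $\kappa$-localized because $g\le\kappa$ and $r\ge V-2\ge V-4\kappa$ on $K$.

Now suppose that the survey in $\mathsf{Refine}$ succeeds. By (5), on $A$,

$$|\tilde g-g|\le\rho/4,\qquad|\tilde r-r-\rho\,r(x^s)|\le\rho/4.$$

Thus $x^\circ\in A'$, and $g\le1+\rho/2$ on $A'$. By (6) with $\rho/2$, we have $r\le V+\rho$ on $A'$. Hence $\max_{A'}\tilde r\le\tilde r(x^\circ)+3\rho/2$, and $x^\circ$ is retained.

Every retained $x$ has $\tilde r(x)\ge\tilde r(x^\circ)-3\rho/2$, so $r(x)\ge V-2\rho$. The updated set is therefore $(\rho/2)$-localized. ∎

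### A.3. Proof of Lemma 3.3

The set $A$ is the intersection of $K$ with $2k$ affine inequalities. It is invariant under every affine symmetry of $\Gamma$ that fixes $x^s$ and those $2k$ affine functions. Lemma C.1 gives $b(A)\le(2k+2)b(\Gamma)$. The invertible affine map $\Phi_\rho$ preserves block numbers.

By Assumption 2.1, $\rho|\hat r_s-r(x^s)|\le\xi$ with probability at least $1-\delta'$. If the survey also succeeds, then (5) and $\rho\le1$ give

$$\mathrm{dist}_H(Z,F(A))\le3\xi=\epsilon/5.$$

Some point of $Z$ is within $\epsilon/5$ of $F(x^\circ)$, so $\hat V\ge V-\epsilon/5$. Conversely, a point attaining $\hat V$ is within $\epsilon/5$ of $F(x)$ for some $x\in A$. This $x$ has $g(x)\le1+2\epsilon/5$, so (6) gives $r(x)\le V+4\epsilon/5$. Therefore $\hat V\le V+\epsilon$. ∎

### A.4. Proof of Theorem 3.5

At most $T$ calls of $\mathsf{Refine}$ and $\mathsf{Evaluate}$ are started. By induction and a union bound, with probability at least $1-2T\delta'=1-\delta$, the conclusions of Lemmas 3.2 and 3.3 hold for every completed call. Work on this event.

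Every $A_i$ is always $\rho_i$-localized, so all actions are safe. Every round has regret at most $2$, and a survey round in set $i$ has regret at most

$$V^*-V_i+6\rho_i.\tag{7}$$

The index $i^*$ is never eliminated, and an index surviving stage $\epsilon$ has $V^*-V_i\le4\epsilon$. Hence every index entering stage $\epsilon$ has $V^*-V_i\le8\epsilon$. For the first stage this is trivial.

The final index $j$ has $\kappa_j\le\kappa_{i^*}$ and $V^*-V_j\le8\epsilon_*$. The latter also holds if no stage is run, since then $\epsilon_*>1/2$.

A completed refinement at level $\rho$ takes at least $16/\rho^2$ rounds. So every level reached is at least $T^{-1/2}$, and each set is refined $\tilde{\mathcal O}(1)$ times. There are $\tilde{\mathcal O}(1)$ stages because $\epsilon_*\ge T^{-1/2}$.

Put $\chi_i=\sqrt{d/b_i}\ge1$ and

$$H_i=\kappa_i^2d^{3/2}\sqrt{b_i}=\kappa_i^2d^2/\chi_i=\kappa_i^2b_id\,\chi_i,$$

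so that $H=\sum_iH_i$. We bound the regret of four kinds of calls.

**(i) Refinements with $\rho_i>1$.** The survey accuracy is at least $1/8$. Together these calls cost $\tilde{\mathcal O}(d^2\sum_i\kappa_i^2)$.

**(ii) Refinements with $\rho_i\le1$ in stage $\epsilon$.** Here $\rho_i>\chi_i\epsilon\ge\epsilon$, so (7) is at most $14\rho_i$. The call takes $\tilde{\mathcal O}(\kappa_i^2d^2/\rho_i^2)$ rounds. It costs $\tilde{\mathcal O}(\kappa_i^2d^2/\rho_i)=\tilde{\mathcal O}(H_i/\epsilon)$.

**(iii) Evaluations in stage $\epsilon$.** Here $\rho_i\le\chi_i\epsilon$, so (7) is at most $14\chi_i\epsilon$. By Lemmas 3.1 and 3.3, the survey takes $\tilde{\mathcal O}(\kappa_i^2b_id/\epsilon^2)$ rounds, and so costs $\tilde{\mathcal O}(H_i/\epsilon)$. The plays of $x^s_i$ cost $\tilde{\mathcal O}(\kappa_i^2\chi_i^2)=\tilde{\mathcal O}(H_i)$.

**(iv) Final refinements with $\rho_j\le1$.** The term $V^*-V_j$ contributes at most $8\epsilon_*T$ in total. The remaining cost of each call is

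$$6\rho_j\min\{T,\tilde{\mathcal O}(\kappa_j^2d^2/\rho_j^2)\}=\tilde{\mathcal O}(\kappa_{i^*}d\sqrt T).$$

Summing gives

$$R_T=\tilde{\mathcal O}\Big(d^2\sum_i\kappa_i^2+H/\epsilon_*+\epsilon_*T+\kappa_{i^*}d\sqrt T\Big).$$

Substituting $\epsilon_*=\sqrt{H/T}$ proves the theorem. ∎

## B. Proofs of Section 4 - Lower Bound

### B.1. Adaptive Measurements of a Gaussian Vector

**Lemma B.1.** *Let $G\ge1$. Under $\mathbb Q_\theta$, let $\zeta\sim\mathcal N(0,(1+\theta)^2I_m)$. A randomized experiment adaptively chooses $a_1,\dots,a_n$ with $\sum_t\|a_t\|^2\le G$, and observes each $a_t^\top\zeta$ with independent $\mathcal N(0,1)$ noise. Its transcript includes its private randomness.*

*(a) For every transcript event $\mathcal A$, the function $\theta\mapsto\mathbb Q_\theta(\mathcal A)$ extends analytically to the complex disc $|\theta|<1/(12\sqrt G)$, where its modulus is at most $3$.*

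*(b) If $0\le\theta\le1/8$ and $e$ is a function of the transcript with $\|e\|\le1$, then $\mathbb E_\theta|e^\top\zeta|\le2\sqrt G$.*

*Proof.* (a) Under $\mathbb Q_0$ the posterior of $\zeta$ is $\mathcal N(\hat\zeta,\Sigma)$, with $\Sigma=(I+\sum_ta_ta_t^\top)^{-1}$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_l\in(0,1]$. Put

$$D=\sum_l(1-\sigma_l)\le G,\qquad W=\|\hat\zeta\|^2-D.$$

For real $\theta>-1$, let $s=(1+\theta)^{-2}-1$. Then $\mathbb Q_\theta(\mathcal A)=\mathbb E_0[\mathbf 1_{\mathcal A}\mathcal L_s]$, where

$$\mathcal L_s=\mathbb E_0\big[(1+s)^{m/2}e^{-s\|\zeta\|^2/2}\mid\text{transcript}\big]=\prod_l\sqrt{\frac{1+s}{1+s\sigma_l}}\exp\Big(-\frac{s\hat\zeta_l^2}{2(1+s\sigma_l)}\Big).$$

Taking logarithms,

$$\log\mathcal L_s=-\frac s2W+\frac{s^2}2\sum_l\frac{\sigma_l\hat\zeta_l^2}{1+s\sigma_l}-\frac{s^2}2\sum_l\int_{\sigma_l}^1\frac{w\,dw}{1+sw}.\tag{8}$$

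This formula is analytic for complex $|s|<1$. For $|s|\le1/2$, the second term has modulus at most $|s|^2(|W|+G)$, and the third at most $|s|^2G$. For real such $s$, the second term is nonnegative.

Let $s_0=1/(2\sqrt G)$. Since $\mathbb E_0\mathcal L_{\pm s_0}=1$, equation (8) gives $\mathbb E_0e^{\mp s_0W/2}\le e^{1/4}$. Hence $\mathbb E_0e^{s_0|W|/2}\le2e^{1/4}$. For complex $|s|\le s_0/2$,

$$|\log\mathcal L_s|\le(|s|/2+|s|^2)|W|+2|s|^2G\le s_0|W|/2+1/8.$$

So on this disc $|\mathcal L_s|$ is dominated by a single random variable of mean at most $2e^{3/8}<3$. Therefore $\mathbb E_0[\mathbf 1_{\mathcal A}\mathcal L_s]$ is analytic in the open disc and bounded by $3$. Finally, $|\theta|<1/(12\sqrt G)$ implies $|s|\le3|\theta|<s_0/2$.

(b) Put $\lambda=(1+\theta)^2$. The posterior is now $\mathcal N(\hat\zeta,\Sigma)$ with $\Sigma=(\lambda^{-1}I+\sum_ta_ta_t^\top)^{-1}\preceq\lambda I$. Also

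$$\mathbb E_\theta\|\hat\zeta\|^2=\mathbb E_\theta\,\mathrm{tr}(\lambda I-\Sigma)\le\lambda^2G.$$

Thus $\mathbb E_\theta(e^\top\zeta)^2\le\lambda^2G+\lambda\le4G$. ∎

### B.2. The Hard Instances

Throughout, $C_0$ is a sufficiently large universal constant.

**Parameters.** There are two cases.

- *Case I:* $b<2\Lambda^{14}$. Set $p=k=1$ and $m=d-1$.
- *Case II:* $b\ge2\Lambda^{14}$. Set $p=\lfloor b/\Lambda^8\rfloor\ge\Lambda^6$, $k=\lceil\Lambda\rceil$ and $m=\lfloor(d-2)/p\rfloor$.

In both cases,

$$d/2\le pm\le d,\qquad p\ge b/(2\Lambda^{14}),\qquad m\ge\Lambda^8/2,\qquad k\le2\Lambda.\tag{9}$$

Define

$$G=\frac m{\Lambda^7},\qquad h=\frac1{12000\,k\sqrt G},\qquad n=\Big\lceil\frac{Th}{kM}\Big\rceil,\qquad\rho=\frac{p\sqrt{mG}}{2\Delta\sqrt n}.$$

Then $G\ge1$, $kh\le1/12000$ and $h/k\ge\Lambda/\sqrt m$. The hypothesis on $T$ gives $Th/(kM)\ge1$, so

$$n\le2Th/(kM)\le T/2.$$

By (9), $\sqrt m\le\sqrt2\Lambda^7\sqrt{d/b}$. Therefore

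$$\rho^2\le\frac{d^2M\sqrt m}{4\Lambda^8\Delta^2T}\le\frac{\sqrt2}{400\Lambda}\le\frac1{256}.$$

**A template set.** In Case I, let $\Gamma$ be the unit ball in coordinates $(y,v)\in\mathbb R\times\mathbb R^m$. Write $v_1=v$ and $u=0$.

In Case II, use coordinates $(y,u,v_1,\dots,v_p)\in\mathbb R^2\times(\mathbb R^m)^p$, and set any remaining coordinates to zero. Put $(\alpha_0,\beta_0)=(\frac12,0)$. For odd $o\in[k]$, put

$$\alpha_o=\frac12+\frac o{2k},\qquad\beta_o=\frac o{2k}+\frac{h(o^2-1)}{4k}.$$

All these numbers lie in $[0,1]$. Let $\Gamma$ be the convex hull of the points with

$$0\le y\le1,\qquad u=-\frac1p\sum_j\beta_{o_j},\qquad\|v_j\|=\frac{\alpha_{o_j}}{\sqrt p},$$

where each $o_j$ is $0$ or an odd number in $[k]$. This set has block number at most $p+3\le b$.

In both cases $\Gamma$ is compact and convex, contains the origin, and lies in the ball of radius $2$. On $\Gamma$ we have $u\le0$ and $\|v_j\|\le p^{-1/2}$.

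**Instances.** Choose points $x^s_1,\dots,x^s_M$ in the hyperplane $y=0$, with norms at most $8$ and pairwise distances greater than $4$. This is possible because, by volume, a maximal such family has at least $2^{d-1}\ge M$ points.

Put $\Gamma_i=x^s_i+\Gamma$, $D_0=\bigcup_i\Gamma_i$, $r(x)=y$ and $\tau=\Delta$. All noises are independent $\mathcal N(0,1)$. In coordinates centered at $x^s_i$, the $i$th constraint function is

$$2\Delta\Big(y-\rho u-\frac\rho{\sqrt{pm}}\sum_{j=1}^pv_j^\top\zeta^i_j\Big),\qquad\zeta^i_j\in\mathbb R^m.$$

So $\tau_i^s=0$ and $\Delta_i=\Delta$. An action in $\Gamma_i$ is safe exactly when

$$y\le\frac12+\rho u+\frac\rho{\sqrt{pm}}\sum_jv_j^\top\zeta^i_j.\tag{10}$$

**Priors.** Let $\pi_{\rm even}$ and $\pi_{\rm odd}$ give mass $2^{1-k}\binom kl$ to the even and to the odd $l\in\{0,\dots,k\}$, respectively. They agree on polynomials of degree less than $k$, because the $k$th finite difference of such a polynomial vanishes.

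Independently for all $i,j$, draw a level $l^i_j$ and then $\zeta^i_j\sim\mathcal N(0,(1+l^i_jh)^2I_m)$. Under $\mathbb P_0$, all levels have law $\pi_{\rm even}$. Under $\mathbb P_i$, the levels of set $i$ have law $\pi_{\rm odd}$ instead.

Put $\nu^i_j=\|\zeta^i_j\|/\sqrt m$. Call the parameters *typical* if

$$|\nu^i_j-1-l^i_jh|\le\frac h{100k}\quad\text{for all }i,j,$$

and if, in Case II, also

$$\Big|\frac1p\sum_j\big(2kl^i_j+(l^i_j)^2\big)-\bar q\Big|\le\frac18\quad\text{for all }i.$$

Here $\bar q$ is the common mean of $2kl+l^2$ under the two laws.

By Lemma C.2(b,c), each of these inequalities fails with probability at most $2e^{-c\Lambda^2}$, for a universal $c>0$. This uses $h/k\ge\Lambda/\sqrt m$ for the first kind, and $p\ge\Lambda^6$ with $0\le2kl+l^2\le12\Lambda^2$ for the second. There are at most $2dM\le e^\Lambda$ inequalities. So under each prior, the parameters are typical with probability at least $0.99$.

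For typical parameters, $0.99\le\nu^i_j\le1.01$ and $\|\gamma_i\|\le3$. All assumptions listed in Theorem 4.1 then hold.

**Lemma B.2.** *For typical parameters, $V_i\ge\frac12+\frac\rho3$ for every $i$. For typical parameters drawn under $\mathbb P_i$, also $V_i-V_{i'}\ge\rho h/(8k)$ for every $i'\ne i$.*

*Proof. Case I.* Let $\varphi(y)=(y-\frac12)/\sqrt{1-y^2}$. By (10), a reward $y\in(-1,1)$ is safely attainable in $\Gamma_i$ exactly when $\varphi(y)\le\rho\nu^i_1$, and $y=1$ is not attainable.

The derivative $\varphi'(y)=(1-y/2)(1-y^2)^{-3/2}$ is positive, and lies in $[1,2]$ on $[\frac12,\frac35]$. Also $\varphi(\frac12)=0$ and $\varphi(\frac35)=\frac18\ge\rho\nu^i_1$. Hence $V_i=\varphi^{-1}(\rho\nu^i_1)\ge\frac12+\rho\nu^i_1/2$. Under $\mathbb P_i$ we have $\nu^i_1-\nu^{i'}_1\ge0.98h$, so $V_i-V_{i'}\ge0.49\rho h$.

*Case II.* Let $f(\nu)=\max_o(\alpha_o\nu-\beta_o)$. This function is $1$-Lipschitz, and $\nu/2\le f(\nu)\le\nu$ for $\nu\ge0$. The coordinate $y$ ranges over $[0,1]$ independently of $(u,v)$. Maximizing the right side of (10) gives

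$$V_i=\frac12+\frac\rho p\sum_jf(\nu^i_j),$$

since this number is less than $1$. The first claim follows.

For odd $o$,

$$\alpha_o(1+lh)-\beta_o=\frac12+\frac h{4k}\big(2kl+l^2+1-(l-o)^2\big).$$

The choice $o=0$ gives $\frac12+\frac h{4k}\cdot2kl$. Therefore, for integers $0\le l\le k$,

$$f(1+lh)=\frac12+\frac h{4k}\big(2kl+l^2+\mathbf 1\{l\text{ odd}\}\big).$$

Typicality now yields

$$V_i-V_{i'}\ge\frac{\rho h}{4k}\Big(1-\frac14\Big)-\frac{2\rho h}{100k}\ge\frac{\rho h}{8k}.\qquad∎$$

### B.3. Proof of Theorem 4.1

Let $\mathcal A_i$ be the event that the agent plays in $\Gamma_i$ at least $n$ times. On $\mathcal A_i$, let $\bar v^i$ be the average local $v$-coordinate of the first $n$ such plays. Otherwise let $\bar v^i=0$. Put

$$U_i=\frac1{\sqrt{pm}}\sum_j(\bar v^i_j)^\top\zeta^i_j.$$

**Reduction to one block.** Fix $i,j$, and stop the interaction after the $n$th play in $\Gamma_i$ or at time $T$. Treat all other blocks $\zeta^{i'}_{j'}$, the agent's randomness, and all noise except the constraint noise in $\Gamma_i$ as private randomness.

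Up to a known shift, each constraint observation in $\Gamma_i$ is then $a^\top\zeta^i_j$ plus standard Gaussian noise, where

$$a=-\frac{2\Delta\rho}{\sqrt{pm}}v_j,\qquad\|a\|^2\le\frac{4\Delta^2\rho^2}{p^2m}=\frac Gn.$$

Pad with zero measurements if there are fewer than $n$. This is an experiment as in Lemma B.1, with $\theta=l^i_jh$. Its transcript determines $\mathcal A_i$ and $\bar v^i$.

**The better set is hidden.** Let $\theta_0=1/(12\sqrt G)$. By Lemma B.1(a) and Cauchy's estimate, the Taylor coefficient of $\mathbb Q_\theta(\mathcal A_i)$ of order $w$ has modulus at most $3\theta_0^{-w}$. On $[0,kh]=[0,\theta_0/1000]$, this function is therefore within $4\cdot1000^{-k}$ of a polynomial of degree less than $k$.

Changing the law of one level from $\pi_{\rm even}$ to $\pi_{\rm odd}$ thus changes the probability of $\mathcal A_i$ by at most $8\cdot1000^{-k}$, whatever the laws of the other levels. Changing the $p$ levels of set $i$ one at a time gives, in both cases,

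$$|\mathbb P_i(\mathcal A_i)-\mathbb P_0(\mathcal A_i)|\le8p\cdot1000^{-k}\le0.01.\tag{11}$$

**Testing a set is costly.** Apply Lemma B.1(b) to each block, conditionally on its level, with $e=\sqrt p\,\bar v^i_j$. Under $\mathbb P_0$ this gives $\mathbb E|U_i|\le2\sqrt{G/m}=2\Lambda^{-7/2}$. Hence

$$\mathbb P_0(|U_i|>1/6)\le0.01.\tag{12}$$

Suppose that the parameters are typical, all actions are safe, $\mathcal A_i$ occurs, and $|U_i|\le1/6$. By (10) and $u\le0$, the first $n$ plays in $\Gamma_i$ have average mean reward at most $\frac12+\frac\rho6$. By Lemma B.2, they contribute regret at least $n\rho/6$.

**Two alternatives.** Safe actions have nonnegative regret, so we may count any subset of the rounds.

First suppose that $\mathbb P_0(\mathcal A_i)\le1/2$ for some $i$. By (11), with $\mathbb P_i$-probability at least $0.48$, the parameters are typical and $\Gamma_i$ is played fewer than $n\le T/2$ times. By Lemma B.2, a safe run then has regret at least $\rho Th/(16k)$.

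Otherwise $\mathbb P_0(\mathcal A_i)>1/2$ for all $i$. Let $N\le M$ count the indices for which $\mathcal A_i$ occurs and $|U_i|\le1/6$. By (12), its mean under $\mathbb P_0$ is at least $0.49M$, so $\mathbb P_0(N\ge M/4)\ge0.32$. With probability at least $0.31$, this holds and the parameters are typical. A safe run then has regret at least $Mn\rho/24\ge\rho Th/(24k)$.

In either alternative, averaging over the prior yields fixed typical parameters for which, with probability at least $1/4$, the run is unsafe or

$$R_T\ge\frac{\rho Th}{24k}\ge\frac{pm}{48\Lambda^{7/2}\Delta}\sqrt{\frac{MTh}{2k}}\ge\frac{(pm)^{3/4}p^{1/4}\sqrt{MT}}{68\Lambda^{7/2}\Delta}\ge\frac{d^{3/4}b^{1/4}\sqrt{MT}}{136\Lambda^7\Delta}.\tag{13}$$

The last three steps use $n\le2Th/(kM)$, then $h/k\ge m^{-1/2}$, and then (9).

**The term $d\sqrt T$.** This step is the Gaussian-prior argument of Rusmevichientong & Tsitsiklis (2010), applied to the constraint. For any $b$, take the balls of Case I, with $m=d-1$ and $G=m/\Lambda^7$. Give all constraints one common vector $\zeta\sim\mathcal N(0,I_m)$, and use

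$$\rho=\frac{m}{2\Lambda^{7/2}\Delta\sqrt T}\le\frac1{16}.$$

The whole interaction is then an experiment as in Lemma B.1. Let $\bar v$ be the average local $v$-coordinate over all $T$ rounds. By Lemmas B.1(b) and C.2(b), with probability at least $0.98$ we have $\|\zeta\|/\sqrt m\in[0.99,1.01]$ and $|\bar v^\top\zeta|/\sqrt m\le1/6$. As in Lemma B.2, $V^*\ge\frac12+\frac\rho3$ on this event. By (10), a safe run then has

$$R_T\ge\frac{\rho T}6\ge\frac{d\sqrt T}{24\Lambda^{7/2}\Delta}.\tag{14}$$

Averaging again yields a fixed admissible instance. Choosing whichever of (13) and (14) is larger proves the theorem. ∎

## C. Helpful Lemmas

**Lemma C.1** (Refining a block structure). *Consider a structure with $b$ blocks, and $k$ objects, each a point or a real affine function. There is a structure with at most $(k+1)b$ blocks whose rotation group is a subgroup of the original one and fixes each object.*

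*Proof.* In block $j$, let $E_j$ be the span of the $j$th components of the points and of the gradients of the functions. Then $\dim E_j\le k$. Split $E_j$ into orthogonal lines, and keep its orthogonal complement, if nonzero, as one block. The new group acts as the identity on every $E_j$ and rotates only its complement. ∎

*Proof of Lemma 2.5.* Part (a) is immediate from Lemma C.1.

For (b), fix a body $\Gamma_i$. For each $j\ne i$, choose a closed halfspace that contains $\Gamma_i$ and whose interior misses $\Gamma_j$. Let $P\supseteq\Gamma_i$ be the intersection of the ellipsoid with these $M-1$ halfspaces. An interior point of $P$ lies in no other body, so it lies in $\Gamma_i$. Taking closures gives $P=\Gamma_i$, and (a) applies. ∎

**Lemma C.2** (Standard concentration bounds).

*(a) Suppose that each of $\ell$ successive estimates, with $\ell$ odd, lies in a fixed interval with conditional probability at least $3/4$. Then their median lies in that interval with probability at least $1-e^{-\ell/8}$.*

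*(b) If $\zeta\sim\mathcal N(0,I_m)$ and $s\ge0$, then $\mathbb P\big(\big|\|\zeta\|-\sqrt m\big|>1+s\big)\le2e^{-s^2/2}$.*

*(c) The average of $p$ independent variables in $[0,a]$ differs from its mean by more than $s\ge0$ with probability at most $2e^{-2ps^2/a^2}$.*

*Proof.* Part (a) is the Azuma–Hoeffding inequality for the failure indicators. Part (b) is Gaussian concentration for the norm, together with $\sqrt{m-1}\le\mathbb E\|\zeta\|\le\sqrt m$. Part (c) is Hoeffding's inequality. ∎
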